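# Semismooth Newton Projection onto the $\ell_{1,\infty}$-norm Ball in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semismooth Newton algorithm of Chu, Zhang, Sun and Tao projects a $d\times m$ matrix onto the $\ell_{1,\infty}$-norm ball, and the best known bound on its number of steps is $O(dm)$. We prove a bound that is never weaker and is exponentially stronger on data of ordinary precision. For polynomially bounded integer entries and any real radius, the unmodified algorithm finds the exact projection in $O(\log m\,\log(dm))$ steps. The same holds for every real matrix and most radii. Adding one bisection probe to each step lowers the bound to $O(\log(dm))$. For square matrices both bounds are tight, and the second is optimal among all deterministic methods that read the data through the Newton residual and Jacobian. We also show that the unmodified algorithm can need $\Omega(dm)$ steps when the precision is unrestricted.

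## 1. Introduction

An $\ell_{1,\infty}$-norm constraint makes whole rows of a parameter matrix vanish, which is useful in variable selection and multitask learning (Turlach et al., 2005). A projected gradient method for such a model must project a matrix $\boldsymbol A\in\mathbb R^{d\times m}$ onto the constraint set at every iteration.

Quattoni et al. (2009) computed this projection by sorting, in $O(dm\log(dm))$ time, and Perez et al. (2023) refined their method with heaps. Sra (2012), Chau et al. (2019) and Béjar et al. (2022) search for the root of a scalar function whose evaluation requires up to $d$ projections onto an $\ell_1$-norm ball. Recently Condat (2026) reached the optimal operation count $O(dm)$. His algorithm uses $O(dm)$ working memory and $O(\log(dm))$ rounds, each with a median computation and an exact root search in every unresolved row.

The semismooth Newton algorithm (SNA) of Chu et al. (2020) has no inner loop. A step reads $\boldsymbol A$ once, forms one sum and one count per row, and needs $O(d)$ memory. Their main theorem (Theorem 2) bounds the number of steps by $O(dm)$, and this is still the bound reported by Condat (2026).

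For scalar convex equations, Radzik (1992) bounded the number of Newton steps by the bit length of the data. His argument needs true tangents, so it covers nested methods, at the price of one such bound for each level. It does not cover SNA, whose linear models are generally not tangent to the scalar function.

This paper replaces the $O(dm)$ bound by one that depends on a precision parameter $b$, defined in (5) for every real instance. For integer entries at most $M$ we have $b\le\ln(4dmM)$. We also give a safeguarded variant that still makes one pass per step with $O(d)$ memory. With $L=\ln(2dm)$, the worst-case step counts are as follows.

| Input | Previous bound | SNA | Safeguarded SNA |
|---|---|---|---|
| arbitrary real | $O(dm)$ | $\Theta(dm)$ | $O(dm)$ |
| precision $b$ | $O(dm)$ | $O\big(b+\frac{b\ln m}{\ln(eb/L)}\big)$ | $O(b)$ |
| $n\times n$, integers at most $n^4$ | $O(n^2)$ | $\Theta(\log^2 n)$ | $\Theta(\log n)$ |

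These results concern Newton steps, or equivalently read-only passes, in exact arithmetic. They do not lower Condat's operation count, which is optimal.

Section 2 fixes the notation. Section 3 proves a global rate for SNA, and Section 4 gives the safeguard and the main theorem. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Notation and Problem Formulation

Let $\|\boldsymbol W\|_{1,\infty}=\sum_i\max_j|W_{i,j}|$. The problem is

$$\min_{\boldsymbol W}\ \tfrac12\|\boldsymbol W-\boldsymbol A\|_F^2\quad\text{s.t.}\quad\|\boldsymbol W\|_{1,\infty}\le C.\tag{1}$$

As usual, we may assume $A_{i,j}\ge0$ and $0<C<\|\boldsymbol A\|_{1,\infty}$. Let $M_i$ and $R_i$ be the maximum and the sum of row $i$, and let $M=\max_iM_i$. Define

$$f_i(\mu)=\sum_j\max(A_{i,j}-\mu,0),\qquad n_i(\mu)=|\{j:A_{i,j}\ge\mu\}|.$$

On $(-\infty,M_i]$ the function $f_i$ is convex with slopes in $[-m,-1]$.

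For $0\le\theta\le R_i$, let $u_i(\theta)\in[0,M_i]$ solve $f_i(\mu)=\theta$, and put $\kappa_i(\theta)=n_i(u_i(\theta))$. For $\theta>R_i$, put $u_i(\theta)=0$ and $\kappa_i(\theta)=\infty$, with $1/\infty=0$. The *breakpoints* of row $i$ are $R_i$ and the numbers $f_i(A_{i,j})$. The function $\kappa_i$ is nondecreasing and changes only at these points. Set

$$s(\theta)=\sum_iu_i(\theta)-C,\qquad g(\theta)=\sum_i\frac1{\kappa_i(\theta)}.$$

The function $s$ has a unique root $\theta^*\in(0,\max_iR_i)$. The solution of (1) is $W_{i,j}=\min(A_{i,j},\mu_i^*)$, where $\mu_i^*=u_i(\theta^*)$ (Quattoni et al., 2009; Condat, 2026, Lemma 1 and Proposition 1).

Let $S_{i,k}$ be the sum of the $k$ largest entries of row $i$. Define the lines $\ell_{i,k}(\theta)=(S_{i,k}-\theta)/k$ and $\ell_{i,\infty}=0$. Since $\theta\ge f_i(u_i(\theta))\ge S_{i,k}-ku_i(\theta)$, we have

$$\ell_{i,k}(\theta)\le u_i(\theta),\quad\text{with equality for }k=\kappa_i(\theta).\tag{2}$$

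For $\nu\le M_i$ and $k=n_i(\nu)$,

$$\ell_{i,k}(\theta)=\nu+\frac{f_i(\nu)-\theta}{k}.\tag{3}$$

Summing (2) shows that, for $0\le\alpha\le\beta\le\theta^*$,

$$s(\alpha)\ge s(\beta)+g(\beta)(\beta-\alpha),\qquad\text{where}\quad \frac1m\le g(\beta)\le g(\alpha)\le d.\tag{4}$$

Finally, let $\Delta$ be the largest number in $(0,M]$ such that $(\theta^*-\Delta,\theta^*+\Delta)$ contains at most one breakpoint. Here all rows are considered, and equal breakpoints count once. The *precision* of the instance is

$$b=L+\ln(M/\Delta),\qquad L=\ln(2dm).\tag{5}$$

The algorithms do not need to know $b$.

## 3. Semismooth Newton Method and Its Global Rate

### 3.1. The Newton Iteration

We state the iteration with a free choice of linearization points $\nu_i^t$, so that one analysis also serves the variant in Section 4.

> **Algorithm 1.** Start from $\theta^0=0$ and $\mu_i^0=M_i$. For $t=0,1,\dots$, step $t$ is:
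>
> 1. Call row $i$ *live* if $\theta^t\le R_i$. For each live row, choose $\nu_i^t\in[\mu_i^t,u_i(\theta^t)]$ and set $k_i^t=n_i(\nu_i^t)$. For the other rows, set $k_i^t=\infty$.
> 2. Form $s_t=\sum_i\ell_{i,k_i^t}-C$. If $s_t(\theta^t)=0$, return $\boldsymbol\mu^t$.
> 3. Let $\theta^{t+1}$ be the root of $s_t$, and set $\mu_i^{t+1}=\ell_{i,k_i^t}(\theta^{t+1})$.

**SNA is the choice $\nu_i^t=\mu_i^t$.** This is Algorithm 2 of Chu et al. (2020), with their suggested starting point and zero tolerance. The choice $\nu_i^t=u_i(\theta^t)$ gives the scalar Newton method. Write

$$e_i^t=u_i(\theta^t)-\mu_i^t,\qquad h_t=s(\theta^t),\qquad g_t=g(\theta^t).$$

**Lemma 1.** *The iteration is well defined, with $\theta^t\le\theta^{t+1}\le\theta^*$, $e_i^t\ge0$ and $k_i^t\ge\kappa_i(\theta^t)$. For $t\ge1$,*

$$\sum_i\mu_i^t=C,\qquad\sum_ie_i^t=h_t,\tag{6}$$

*and the stopping test succeeds exactly when $h_t=0$, in which case $\boldsymbol\mu^t=\boldsymbol\mu^*$.*

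**Proof:** We show by induction that $e_i^t\ge0$ and $s_t(\theta^t)\ge0$. Both hold at $t=0$. Suppose they hold at $t$. Since $C>0$, some row is live, so $s_t$ is strictly decreasing. By (2), $s_t\le s$, and hence $\theta^{t+1}\in[\theta^t,\theta^*]$. Also $e_i^{t+1}\ge0$ by (2), and (6) holds at $t+1$ by construction. Therefore

$$s_{t+1}(\theta^{t+1})=\sum_i\big(\ell_{i,k_i^{t+1}}(\theta^{t+1})-\mu_i^{t+1}\big).$$

For a live row, (2) and (3) show that the summand lies in $[0,e_i^{t+1}]$ and vanishes only if $e_i^{t+1}=0$. For any other row it equals $e_i^{t+1}$. This completes the induction and proves the claim about the test. Lastly, $\nu_i^t\le u_i(\theta^t)$ gives $k_i^t\ge\kappa_i(\theta^t)$. ■

Thus $h_t$ and $g_t$ are nonincreasing. Let $T$ be the first $t$ with $h_t=0$. In the analysis we let the iteration continue past $T$, where it is stationary.

### 3.2. The Motion of One Row

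Fix a row and drop its index. While the row is live, put $x^t=f(\nu^t)$. The slope bounds on $f$ give

$$0\le x^t-\theta^t\le me^t,\qquad e^t\le f(\mu^t)-\theta^t.\tag{7}$$

Call step $t$ a *rise*, a *rest* or a *descent* for this row according as $k^t$ is less than, equal to or greater than $\kappa(\theta^{t+1})$. In SNA, a descent is one step of the method of Michelot (1986) toward a target that moves with $t$.

**Lemma 2.**

*(a) In a rise, $\kappa(\theta^t)<\kappa(\theta^{t+1})$ and*
$$e^{t+1}\le(\theta^{t+1}-\theta^t)\Big(\frac1{\kappa(\theta^t)}-\frac1{\kappa(\theta^{t+1})}\Big).$$

*(b) In a rest, $e^{t+1}=0$, and the next step is not a descent.*

*(c) In a descent, the row is live at times $t$ and $t+1$, $k^{t+1}<k^t$ and $e^{t+1}\le e^t$. Some breakpoint $z_t$ of the form $f(A_{i,j})$ lies in $(x^{t+1},x^t]$. With $\eta_t=1-k^{t+1}/k^t$, every $\beta\ge\theta^{t+1}$ satisfies*
$$x^{t+1}-\beta\le f(\mu^{t+1})-\beta\le\eta_t(x^t-\beta).\tag{8}$$

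**Proof:** Write $\kappa'=\kappa(\theta^{t+1})$.

(a) We have $\kappa(\theta^t)\le k^t<\kappa'$, so the row is live at time $t$. The point $x=f(\max(\nu^t,0))$ satisfies $x\ge\theta^t$ and $\kappa(x)=k^t$. Hence $x<\theta^{t+1}$. By (2), $\ell_{\kappa'}(x)\le\ell_{k^t}(x)$, so

$$e^{t+1}=\ell_{\kappa'}(\theta^{t+1})-\ell_{k^t}(\theta^{t+1})\le(\theta^{t+1}-x)\Big(\frac1{k^t}-\frac1{\kappa'}\Big).$$

This implies the stated bound.

(b) By (2), $\mu^{t+1}=u(\theta^{t+1})$. Thus $k^{t+1}=\kappa'\le\kappa(\theta^{t+2})$.

(c) Since $\kappa'$ is finite, the row is live at both times. From $n(\nu^t)>\kappa'$ we get $\nu^t<u(\theta^{t+1})$, that is, $x^t>\theta^{t+1}$. By (3),

$$\mu^{t+1}-\nu^t=\frac{x^t-\theta^{t+1}}{k^t}>0.$$

Hence $e^{t+1}\le e^t$ and $k^{t+1}\le k^t$. At least $k^{t+1}$ entries are at least $\mu^{t+1}$, so

$$x^{t+1}\le f(\mu^{t+1})\le x^t-k^{t+1}(\mu^{t+1}-\nu^t)=\theta^{t+1}+\eta_t(x^t-\theta^{t+1}).$$

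This is (8) for $\beta=\theta^{t+1}$. It extends to larger $\beta$ because $\eta_t\le1$.

If $\eta_t=0$, then $x^{t+1}=\theta^{t+1}$ and $k^{t+1}=\kappa'<k^t$, a contradiction. So $k^{t+1}<k^t$, and some entry lies in $[\nu^t,\nu^{t+1})$. Its image under $f$ is the required $z_t$. ■

### 3.3. Convergence Analysis

For exact Newton steps, Radzik (1992) used the inequality $h_{t+1}/h_t+g_{t+1}/g_t\le1$. We show that blocks of inexact steps satisfy it up to a small error. The key point is that the bound in Lemma 2(a) does not involve $e^t$, so a rise erases the earlier error of the row.

**Proposition 1.** *For integers $t,B\ge1$, let $\xi_B=m(\ln m/B)^B$. Then*

$$h_{t+B}\le\Big(1-\frac{g_{t+B}}{g_t}+\xi_B\Big)h_t.$$

**Proof:** Put $\alpha=\theta^t$ and $\beta=\theta^{t+B}$, and consider steps $t,\dots,t+B-1$.

Suppose row $i$ rises in one of these steps. Its error does not increase after the last rise, so

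$$e_i^{t+B}\le(\beta-\alpha)\Big(\frac1{\kappa_i(\alpha)}-\frac1{\kappa_i(\beta)}\Big).$$

Suppose it never rises. If it rests once, then it rests until the end of the block, and $e_i^{t+B}=0$. Otherwise all $B$ steps are descents. Then

$$\sum_\tau\eta_\tau\le\sum_\tau\ln(k_i^\tau/k_i^{\tau+1})\le\ln m.$$

By (7), (8) and the AM–GM inequality,

$$e_i^{t+B}\le(x_i^t-\beta)\prod_\tau\eta_\tau\le\xi_Be_i^t.$$

Summing over the rows and using (6) and (4), we obtain

$$h_{t+B}\le(\beta-\alpha)(g_t-g_{t+B})+\xi_Bh_t\le(h_t-h_{t+B})\Big(\frac{g_t}{g_{t+B}}-1\Big)+\xi_Bh_t.$$

Collect the terms in $h_{t+B}$ and multiply by $g_{t+B}/g_t\le1$. ■

**Theorem 1.** *On every real instance, and for all integers $N,B\ge1$, Algorithm 1 satisfies*

$$h_{1+NB}\le\Big(\frac{\ln(dm)}N+m\Big(\frac{\ln m}B\Big)^B\Big)^N\|\boldsymbol A\|_{1,\infty}.$$

**Proof:** Apply Proposition 1 to $N$ consecutive blocks, starting from $h_1\le\|\boldsymbol A\|_{1,\infty}$. We have $1-g_{t+B}/g_t\le\ln(g_t/g_{t+B})$, and these logarithms sum to at most $\ln(dm)$ by (4). The AM–GM inequality bounds the product of the $N$ factors. ■

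## 4. A Safeguarded Variant and Finite Termination

### 4.1. Safeguarded Newton Iteration

Theorem 1 uses blocks of about $\ln m$ steps, because a row can descend for that long with little progress. Bisection removes this delay. Combining Newton's method with bisection is classical, and Dadush et al. (2023) accelerate the scalar method with a different extra probe. In our setting each row bisects once per step while its target $u_i(\theta^t)$ moves.

> **Algorithm 2 (safeguarded SNA).** Run Algorithm 1, keeping upper estimates with $\bar\mu_i^0=M_i$. In step $t$, for each live row, let $v=(\mu_i^t+\bar\mu_i^t)/2$.
>
> - If $f_i(v)\ge\theta^t$, set $\nu_i^t=v$ and $\bar\mu_i^{t+1}=\bar\mu_i^t$.
> - Otherwise, set $\nu_i^t=\mu_i^t$ and $\bar\mu_i^{t+1}=v$.
>
> For the other rows, set $\bar\mu_i^{t+1}=0$.

For a live row and $v\le M_i$, the test $f_i(v)\ge\theta^t$ is equivalent to $v\le u_i(\theta^t)$. By induction, $u_i(\theta^t)\le\bar\mu_i^t\le M_i$, the upper estimates are nonincreasing, and $\nu_i^t$ is a valid choice in Algorithm 1. The sums and counts at $v$ and $\mu_i^t$ can be computed in the same pass.

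**Theorem 2.** *For $t\ge1$, Algorithm 2 satisfies*
$$h_t\le\sqrt{dm}\,(3/4)^{(t-1)/2}\,\|\boldsymbol A\|_{1,\infty}.$$

**Proof:** Let $\Lambda_t=\sum_i\bar\mu_i^t-C$. By (6), $\Lambda_t=\sum_i(\bar\mu_i^t-\mu_i^t)\ge h_t$. Every row satisfies

$$(\bar\mu_i^t-\bar\mu_i^{t+1})+(\ell_{i,k_i^t}(\theta^t)-\mu_i^t)\ge\tfrac12(\bar\mu_i^t-\mu_i^t).$$

For a live row this follows from $\ell_{i,k_i^t}(\theta^t)\ge\nu_i^t$. For any other row the left side equals $\bar\mu_i^t-\mu_i^t$. Summing gives

$$(\Lambda_t-\Lambda_{t+1})+s_t(\theta^t)\ge\Lambda_t/2.$$

So either $\Lambda_{t+1}\le\frac34\Lambda_t$ or $s_t(\theta^t)\ge h_t/4$.

In the second case, $\sum_i1/k_i^t\le g_t$ gives $\theta^{t+1}-\theta^t\ge h_t/(4g_t)$. With $\rho=g_{t+1}/g_t\in(0,1]$, inequality (4) yields

$$h_{t+1}g_{t+1}\le\rho(1-\rho/4)\,h_tg_t\le\tfrac34h_tg_t.$$

All three factors of $\Lambda_th_tg_t$ are nonincreasing, so in either case the product shrinks by a factor $3/4$. Hence

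$$h_t^2/m\le\Lambda_th_tg_t\le(3/4)^{t-1}d\,\|\boldsymbol A\|_{1,\infty}^2.\qquad■$$

### 4.2. Number of Steps to the Exact Solution

We first show that a small residual forces exact termination.

**Lemma 3.** *If $t\ge1$ and $h_t<\Delta/m$, then $T\le t+6$.*

**Proof:** Let $\tau\ge t$. By (4), $\theta^*-\theta^\tau\le mh_\tau<\Delta$. By (6) and (7), every live row has $\theta^\tau\le x_i^\tau<\theta^*+\Delta$. All these points therefore lie in an interval with at most one breakpoint. By Lemma 2(c), no row makes two consecutive descents from time $t$ on.

A rise at step $\tau$ requires $\theta^\tau<\theta^{\tau+1}$ and a breakpoint in $[\theta^\tau,\theta^{\tau+1}]$. So rises occur in at most two steps. Split steps $t,\dots,t+5$ into three consecutive pairs. In one pair no row rises. In the second step of that pair every row rests, since a descent can follow neither a rest nor a descent. All errors then vanish. ■

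We also want a bound independent of $b$. Chu et al. derive $O(dm)$ from the assertion that every step passes a breakpoint, as long as one remains below $\theta^*$ (their Proposition 3). This is true of exact Newton steps, but it can fail for the iterates of SNA (Remark 1). We therefore give an independent proof. Its last part uses a randomly shifted dyadic grid, a standard device in computational geometry (Har-Peled, 2011).

**Proposition 2.** *Algorithm 1 satisfies $T=O(dm)$.*

**Proof:** A step in which all rows rest produces the solution. It therefore suffices to show that one row has $O(m)$ rises and descents.

Each rise increases $\kappa(\theta^t)$, so there are at most $m$ rises. Group the descents into maximal runs of consecutive steps. A run beginning at step 0 has at most $m$ steps. Every other run directly follows a rise.

*Irregular descents.* Consider a run $t_0\le t<t_1$ that follows the $r$-th rise. Put

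$$\beta=\theta^{t_1},\qquad\delta=\theta^{t_0}-\theta^{t_0-1},\qquad y_t=x^t-\beta.$$

For $t_0\le t\le t_1$, the numbers $y_t$ are nonnegative and decreasing. Since $\kappa(\theta^{t_0-1})\ge r$, all counts in the run lie in $[r,m]$. By (7) and Lemma 2(a), $y_{t_0}\le m\delta/r$.

A step with $\eta_t>1/2$ more than halves $k^t$, so there are at most $\log_2(m/r)$ such steps. Every other step at least halves $y_t$, by (8). Hence at most $1+2\log_2(m/r)$ steps have $y_t>\delta$.

Call step $t$ *regular* if it is neither first nor last in its run, $\eta_t\le1/2$, and $y_{t-1}\le\delta$. Over all these runs, the number of other descents is at most

$$\sum_{r=1}^m\big(3+3\log_2(m/r)\big)=O(m).$$

*Regular descents.* To a regular step attach the interval $J_t=(z_{t+1},z_{t-1}]$. By Lemma 2(c),

$$0<z_{t+1}-\beta\le y_{t+1}\le\tfrac12y_t<\tfrac12(z_{t-1}-\beta)\le\tfrac12\delta.$$

Consequently

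$$J_t\subset(\beta,\beta+2|J_t|),\qquad|J_t|\le\delta.\tag{9}$$

Say that $J_t$ has class $j\in\mathbb Z$ if $2^{j-1}<|J_t|\le2^j$. We claim that any point $p$ lies in at most eight intervals of class $j$.

One run supplies at most two of them, since its $z_t$ decrease. By (9), a run that supplies one has $\beta\in(p-2^{j+1},p)$ and $\delta>2^{j-1}$. A later run with parameters $\beta',\delta'$ has $\beta'\ge\beta+\delta'$. So at most four runs contribute, which proves the claim.

Choose an integer $j_0$ above all classes that occur, and choose $\omega$ uniformly in $[0,2^{j_0})$. Give a point $p$ *level* $j$ if $p-\omega$ is an odd multiple of $2^j$. Call an interval $J_t$ of class $j$ *good* if it contains a point of level $j$. This happens with probability $|J_t|/2^{j+1}>1/4$. That point is then the unique point of highest level in $J_t$, because $J_t$ contains at most one point of $\omega+2^j\mathbb Z$.

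The numbers $f(A_{i,j})$ determine at most $m-1$ gaps $(z,z']$, and each $J_t$ is a union of gaps. Charge a good interval to the gap containing its highest point. This is also the highest point of the gap, so the gap determines both the point and the class. Each gap is therefore charged at most eight times. Taking expectations shows that there are at most $32m$ regular steps. ■

We can now prove the main result.

**Theorem 3.** *For every real instance, with $L$ and $b$ as in (5), SNA finds the exact projection in*

$$T=O\Big(\min\Big\{dm,\ \ b+\frac{b\ln m}{\ln(eb/L)}\Big\}\Big)$$

*steps, and safeguarded SNA finds it in $T=O(\min\{dm,b\})$ steps. The implied constants are absolute.*

**Proof:** Proposition 2 gives $O(dm)$ for both algorithms. Since $\|\boldsymbol A\|_{1,\infty}\le dM$, Lemma 3 applies as soon as $h_t\le e^{-b}\|\boldsymbol A\|_{1,\infty}$. By Theorem 2, the safeguarded algorithm reaches this level in $O(b)$ steps.

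For SNA, put $\lambda=\ln(eb/L)$, so that $1\le\lambda\le b/L$. Choose

$$N=\lceil4b/\lambda\rceil,\qquad B=\lceil e\ln m+\lambda+1\rceil.$$

Using $\lambda e^{-\lambda/2}\le2/e$, we get

$$\frac LN\le\frac{e\lambda e^{-\lambda}}4\le\frac12e^{-\lambda/2},\qquad\xi_B\le me^{-B}\le\frac12e^{-\lambda/2}.$$

Theorem 1 gives $h_{1+NB}\le e^{-N\lambda/2}\|\boldsymbol A\|_{1,\infty}\le e^{-b}\|\boldsymbol A\|_{1,\infty}$. Hence $T\le NB+7=O(b+b\ln m/\lambda)$. ■

**Corollary 1.** *Let $0<\varepsilon<1$. In each case below, SNA takes $O(b_0\ln(2m))$ steps and safeguarded SNA takes $O(b_0)$ steps.*

*(a) The entries are integers and $C$ is any real radius. Here $b_0=\ln(4dmM)$.*

*(b) The matrix is any real matrix, and $C$ lies outside a subset of $(0,\|\boldsymbol A\|_{1,\infty})$ of relative measure at most $\varepsilon$. Here $b_0=\ln(2dm/\varepsilon)$.*

*(c) The entries are independent, take values in $[0,1]$ and have densities at most $\phi$. Here $b_0=\ln(2dm\phi/\varepsilon)$, and with probability at least $1-\varepsilon$ the bounds hold for all $C$ simultaneously.*

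**Proof:** It suffices to show that $b=O(b_0)$.

(a) All breakpoints are integers, so $\Delta\ge1/2$.

(b) There are at most $2dm$ breakpoints, and $\theta\mapsto\sum_iu_i(\theta)$ is $d$-Lipschitz. The radii for which $\theta^*$ is within $\Delta_0$ of a breakpoint therefore have measure at most $4d^2m\Delta_0$. Take $\Delta_0=\varepsilon M/(4d^2m)$.

(c) The breakpoints of a row are the images under $f_i$ of its entries and of $0$. The map $f_i$ does not shrink distances between these points. So any given pair from one row is within $2\Delta_0$ with probability at most $4\phi\Delta_0$.

Since $0$ is a breakpoint of every row, it remains to consider positive breakpoints of different rows. If $f_i(v)>0$, then $A_{i,l}>v$ for some $l$. Given all other entries, $f_i(v)$ equals $A_{i,l}$ plus a constant on that event. A union bound over $l$ gives probability at most $4m\phi\Delta_0$ for such a pair.

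There are at most $2d^2m^2$ pairs. Taking $\Delta_0=\varepsilon/(8d^2m^3\phi)$, with probability at least $1-\varepsilon$ we have $\Delta\ge\min(\Delta_0,M)$ for all $C$. ■

Both algorithms commute with scaling of $(\boldsymbol A,C)$. Thus (a) also covers inputs stored in any fixed floating-point format, with $b_0=\ln(dm)+O(1)$.

## 5. Worst-case Instances

### 5.1. Lower Bounds for SNA

A single row with rapidly growing gaps can slow down Michelot's method (see Cominetti et al., 2014; Condat, 2016). We arrange for many rows to be slow one after another.

A *ladder* consists of integers $2\le P=K_0<K_1<\dots<K_q\le m$ and reals $0=c_0<c_1<\dots<c_q\le1/4$, with $q\ge1$, such that

$$D_j\Big(1-\frac P{K_j}\Big)\ge c_{j-1}\quad(1\le j\le q),\qquad D_j:=\frac1{K_j}\sum_{l=1}^j(K_l-K_{l-1})c_l.\tag{10}$$

Note that $0=D_0<D_1\le\dots\le D_q\le1/4$.

Let $N\ge2$, and take positive integers $p_1\le\dots\le p_N\le P/2$ with $p_{r+1}\le2p_r$. Choose $G$ and $H$ such that

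$$G\ge p_r\Big(\frac{r-1}P+\sum_{l\ge r}\frac1{p_l}\Big)\ \text{ for all }r,\qquad H\ge\frac{9G}{D_1}.$$

Put $\tau_r=H^{-r}$ and $\epsilon_r=(P/p_r-1)\tau_r$. Row $r$ consists, in decreasing order, of:

- $p_r$ copies of $P+P/p_r-\epsilon_r$;
- $P-p_r$ copies of $P+\tau_r$;
- $K_j-K_{j-1}$ copies of $P-c_j\epsilon_r$, for $j=1,\dots,q$;
- $m-K_q$ zeros.

The radius is $C=NP$.

**Lemma 4.** *On this instance SNA has $T\ge(N-1)(q+1)$. If zero rows are appended, then $T\ge(N-2)(q+1)$.*

**Proof:** Each row has $f_r(P)=P$. Thus $\theta^*=\mu_r^*=P$, and these rows are always live. With $\delta=P-\theta$,

$$\ell_{r,k}(\theta)=P+\delta/k-E_r(k),\qquad E_r(p_r)=\epsilon_r,\quad E_r(K_j)=D_j\epsilon_r.$$

By induction the iterates $\mu_r^t$ stay positive, so only the counts $p_r,K_0,\dots,K_q$ occur. A step with counts $k_r$ produces

$$\delta=\frac1\gamma\sum_rE_r(k_r),\qquad\gamma=\sum_r\frac1{k_r}.$$

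Call row $r$ *fresh* if its count is $p_r$ and *finished* if its count is $P$. Initially all rows are fresh. A fresh row stays fresh exactly when the new $\delta$ exceeds $P\tau_r$. Once a row has left the fresh state, $\delta\le P\tau_r$ holds forever. A finished row therefore has its next iterate in $[P,P+\tau_r]$, and it stays finished.

For $r<N$, say that the iteration is in *stage* $r$ if the rows before $r$ are finished, the rows after $r$ are fresh, and row $r$ is not finished. In this stage, $E:=E_r(k_r)\ge D_1\epsilon_r$, while $\sum_{l>r}\epsilon_l\le\epsilon_r/(H-1)\le E/8$. Hence the new $\delta$ satisfies

$$\frac E\gamma\le\delta\le\frac{9E}{8\gamma}.\tag{11}$$

Since $\gamma\le G/p_r$ and $p_r\epsilon_r\ge P\tau_r/2$, we obtain

$$\delta\ge\frac{D_1P\tau_r}{2G}>P\tau_{r+1}.$$

So the later rows stay fresh, and the root has not been reached.

If row $r$ is fresh, then $\gamma\ge1/p_r+1/p_{r+1}\ge3/(2p_r)$. By (11), $\delta/p_r\le3\epsilon_r/4$. Its next iterate is at most $P-\epsilon_r/4$, so its next count is $K_q$.

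If its count is $K_j$ with $j\ge1$, then $\gamma\ge1/p_{r+1}\ge2/P$, so $\delta\le PE$. By (10), its next iterate is at most

$$P-D_j\epsilon_r(1-P/K_j)\le P-c_{j-1}\epsilon_r.$$

Its next count is therefore at least $K_{j-1}$.

Stage $r$ thus lasts at least $q+1$ steps, and row $r+1$ is still fresh when it ends. This proves the first claim.

Zero rows are live only at $t=0$. They decrease $\theta^1$ but leave it positive. Rows $2,\dots,N$ are then still fresh at $t=1$, so only stage 1 can be lost. ■

**Theorem 4.**

*(a) For all $d\ge2$ and $m\ge3$, there is an instance on which SNA takes at least $(d-1)(m-1)$ steps.*

*(b) Let $q=\lfloor\log_{16}m\rfloor\ge3$, and let $w\ge1$ be an integer with $wq\le d$. There is an integer instance with entries at most $8\cdot12^q(216w)^{wq}$ on which SNA takes at least $(wq-2)(q+1)$ steps.*

**Proof:** (a) Take $P=2$, $q=m-2$, $K_j=j+2$ and $c_j=m^{2(j-q)}/4$ for $j\ge1$. Then $D_j\ge c_j/m$ and $1-P/K_j\ge1/m$, so (10) holds. Apply Lemma 4 with $N=G=d$ and all $p_r=1$.

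(b) Take $P=4^q$, $K_j=4^jP$ and $c_j=(1-3^{-j})/4$. The recursion $D_j=\frac14D_{j-1}+\frac34c_j$ gives $D_j=c_{j-1}+4^{-j}/2$. Hence (10) holds, and $D_1=1/8$.

Let $N=wq$ and $p_r=2^{\lceil r/w\rceil-1}$. We may take $G=3w$, because $p_r\sum_{l\ge r}1/p_l\le2w$ and $p_rN/P\le w$. Take $H=216w$ and append $d-N$ zero rows. All entries are at most $2P$, and multiplying $\boldsymbol A$ and $C$ by $4\cdot3^qH^N$ makes them integers. Lemma 4 gives the bound. ■

With $w=1$, the entries in (b) are at most $8m^3$, and SNA takes $\Omega(\log^2m)$ steps.

More generally, suppose $d\le m^{O(1)}$. The instances in (b) have $b=O(w\ln(2w)\ln m)$, for which Theorem 3 gives $O(w\ln^2m)$ steps. So the precision-dependent bound, including its denominator, is attained for every admissible $w$.

**Remark 1.** In Lemma 4, the only positive breakpoints below $\theta^*$ are the numbers $P-P\tau_r$. Without zero rows, all iterates produced in stage $r$ lie strictly between $P-P\tau_r$ and $P-P\tau_{r+1}$. Thus a step of SNA need not pass a breakpoint. This already happens for $d=2$ and $m=3$.

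### 5.2. A Lower Bound for All Methods Using Newton Information

A *sweep* chooses $v_1,\dots,v_d$ and returns $f_i(v_i)$ and $n_i(v_i)$ for all $i$. This is all the information about $\boldsymbol A$ in one evaluation of the residual and generalized Jacobian of Chu et al. A step of SNA uses one sweep, and a safeguarded step uses two. The next proof is a resisting-oracle argument in the manner of Nemirovski and Yudin (1983).

**Theorem 5.** *Let $d\ge2$ and $m\ge16$. Any deterministic method that computes $\boldsymbol\mu^*$ from $C$, the row maxima, the row sums and sweeps needs at least $\lfloor\log_4m\rfloor-1$ sweeps on some integer instance with entries at most $7m^{3/2}$.*

**Proof:** Let $q=\lfloor\log_4m\rfloor$ and $\rho_j=8^{q-j}$. Given $\sigma_0,\dots,\sigma_{q-1}\in\{1,2\}$, set $z_0=3\rho_0$ and $z_{j+1}=z_j+\sigma_j\rho_j$.

Row 1 has the single nonzero entry $5\rho_0$. For each $j=0,\dots,q-1$, row 2 contains a *layer* made of $2^{2q-j-1}$ copies of $2z_j-z_{j+1}$ and $2^j$ copies of $2z_{j+1}-z_j$. This uses $4^q-1\le m$ positions. All other entries are zero, and $C=8\rho_0$.

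The interval $I_j=[z_j-2\rho_j,z_j+4\rho_j]$ contains both values of layer $j$, and $I_{j+1}$ lies strictly between those values. Hence $I_j$ contains $z_q$ and all layers from $j$ on. In particular, all layers lie in $[\rho_0,7\rho_0]$. Telescoping gives

$$f_2(z_q)=\sum_{j<q}2^j(2z_{j+1}-z_j-z_q)=z_q-z_0=f_1(C-z_q).$$

Since $z_0<z_q<6\rho_0$, the solution has $\mu_2^*=z_q$ and $\mu_1^*=C-z_q$.

Telescoping also shows that the layers from $j$ on contain $2^{2q-j}-2^j$ entries with mean $z_j$. So the row sums do not depend on the $\sigma_j$. Moreover, the answer to a sweep with $v_2\notin I_{j+1}$ depends only on $\sigma_0,\dots,\sigma_j$.

Fix $\sigma_0=1$, which fixes the row maxima. The two choices of $\sigma_j$ give disjoint intervals $I_{j+1}$. At the $j$-th sweep we can therefore choose $\sigma_j$ so that $v_2\notin I_{j+1}$. After $q-2$ sweeps, both values of $\sigma_{q-1}$ are consistent with all answers, and they give different solutions. ■

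## 6. Conclusion

We sharpened the $O(dm)$ step bound for semismooth Newton projection onto the $\ell_{1,\infty}$-norm ball. On $n\times n$ matrices with polynomially bounded integer entries, the worst case is $\Theta(\log^2n)$ steps. One bisection probe per step reduces it to $\Theta(\log n)$, which no deterministic method using the same information can improve. The unmodified algorithm attains $\Theta(dm)$ only at very high precision.

The upper bounds hold for all $d$, $m$ and $b$. The precision-dependent lower bounds match them in the ranges given in Section 5, where $d\le m^{O(1)}$. We have not determined the exact order outside those ranges.
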